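# Minimax group effect selection with latent factors and dense idiosyncratic effects

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies exact group selection in a generalized linear model (GLM) whose $J$ groups follow approximate factor models and may each be larger than the sample size $n$. The consistency theorem for factor-augmented group effect selection (FAGES) assumes that only the latent factors affect the response. We show that FAGES can fail without this assumption, and we give a polynomial-time method that does not need it. The factors may be correlated and non-Gaussian. The idiosyncratic effects may be dense, provided that the components carrying them are independent across groups. For groups of size $p$ and idiosyncratic effects of total norm $\omega$, a group is recovered if its factor effect exceeds the order $\sqrt{\log J/n}+\omega/\sqrt p+1/p$, or if its idiosyncratic effect exceeds the order $(p\log J)^{1/4}/\sqrt n$. The first threshold is attained and minimax optimal for up to $\sqrt{n/\log J}$ nonzero factor effects, and the second for $p\ge n^{2/3}$. Exact selection is thus possible with groups of size almost $n^2$, whose coefficients cannot be estimated consistently.

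## Introduction

Regression on grouped predictors, such as the genes of biological pathways, usually relies on group LASSO[1] or its concave variants[2]. These methods select a group by estimating its coefficients. With $J_0$ relevant groups of size $p$, their guarantees require effects of order at least $\sqrt{(p+\log J)/n}$ and a sample size of order at least $J_0p$[3]. They do not apply when a group is as large as the sample.

Yang[4] introduced FAGES for the regime $p\asymp n$. It replaces each group by a few principal components and penalizes their coefficients. Yang's main theorem gives a local minimizer with the correct support when $J_0^2/n\to0$ and the nonzero coefficients dominate $\max\{\sqrt{J_0/n},\sqrt{\log J/n}\}$. The theorem assumes that the response depends on the factors alone. Robustness to idiosyncratic effects is supported there by a Taylor approximation and by simulations. Recent theory for multi-view GLMs also models the response through factors only[5], while factor-adjusted regressions require the idiosyncratic coefficients to be sparse enough to estimate[6,7,8].

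Dense idiosyncratic effects raise two difficulties. First, a group must be detected although its coefficients cannot be estimated. The rate $(p\log J)^{1/4}$ is known for group selection in the Gaussian sequence model[9], and related global tests exist for regression[10,11]. Here, however, irrelevant groups are strongly associated with the response through their factors. Second, the effects that cannot be estimated change the link between the response and the factors in an unknown way, and they are correlated with the errors in the estimated factors. Results for unknown links concern observed covariates, and they assume a Gaussian design[12], give an $n^{-1/3}$ rate[13], or need signals larger than $\sqrt{J_0/n}$[14].

We resolve both difficulties and prove matching lower bounds. In the ordinary grouped GLM with $p\asymp n$, the minimax threshold for exact selection is $(\log J/n)^{1/4}$, with no separate sparsity condition. To our knowledge, this is the first minimax result on exact selection of correlated, dense groups larger than the sample. In Yang's own model, our theorem removes the term $\sqrt{J_0/n}$ from the signal condition and applies to a computable estimator. It uses some regularity conditions that Yang does not, which are listed in the Discussion.

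## Materials and Methods

### Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm. The norms $\|Z\|_{L_q}$ and $\|Z\|_{\psi_2}$ (sub-Gaussian) of a random vector are suprema over its unit projections. For a finite list $a$, its average is $\langle a\rangle$, and $|a|_q=\langle|a|^q\rangle^{1/q}$. Products of lists are entrywise. The positive constants $c,C$ depend only on the constant $L$ below and on the step size. Limits are taken along arbitrary sequences of models with $L$ fixed.

### Background

#### Approximate factor model

We observe $n$ independent copies of $(y,X_1,\ldots,X_J)$, where

$$X_j=\Lambda_jF_j+e_j\in\mathbb R^{p_j},\qquad F_j\in\mathbb R^{K_j}.\tag{1}$$

Let $F$ and $e$ be the stacked factors and idiosyncratic components. Put $d=\sum_jK_j$ and $p=\min_jp_j$.

#### Grouped regression models

The response satisfies

$$E(y\mid F,e)=\mu(\eta),\qquad \eta=\sum_jF_j^\top\theta_j^\star+\sum_je_j^\top\beta_j,\tag{2}$$

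where the increasing function $\mu$ absorbs the intercept and need not be known. This is Eq. (9) of Yang[4]. The *working model* of Yang's theorems is the case $\beta=0$. The *ordinary GLM* $\eta=\sum_jX_j^\top\beta_j$ is the case $\theta_j^\star=\Lambda_j^\top\beta_j$. The target is $\mathcal M=\{j:(\theta_j^\star,\beta_j)\ne0\}$, with $J_0=|\mathcal M|$.

### Statistical methodology

#### Representation

Let $s$ bound the number of nonzero $\theta_j^\star$, and let $\omega$ bound $\|\beta\|$. Define

$$\lambda=\sqrt{\frac{\log J}{n}},\quad \rho=\frac{\omega}{\sqrt p}+\frac1p,\quad r=\lambda+s\lambda^2+\rho,\quad q_j=\frac{(p_j\log J)^{1/4}}{\sqrt n}+\lambda+\frac1{\sqrt{p_j}},\tag{3}$$

and $\delta^2=s\lambda^2+(\log n)/n$.

Split the sample into three parts of size $n_0=2\lfloor n/6\rfloor$. On part one, compute the $K_j$ leading eigenvectors of $\langle X_jX_j^\top\rangle$. Divide each by the square root of its eigenvalue, and collect them in $B_j$. The remaining observations receive the scores $W_j=B_j^\top X_j$. With $H_j=B_j^\top\Lambda_j$ and block-diagonal $B,H$, we have $W=HF+B^\top e$.

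Lemma 2 shows that $E(y\mid W)$ is within $O(\rho)$ of an unknown increasing function of one index, which has the same group support as $\theta^\star$. We remove this function by differencing neighbors, following Yatchew[15].

Given $\vartheta\in\mathbb R^d$ and $2m$ observations, let $u=\vartheta/\|\vartheta\|$, or the first coordinate vector if $\vartheta=0$. Put $P=I-uu^\top$ and $\tau_i=u^\top W_i$. Sort the observations by $\tau_i$. For any variable $a$, write $Da_b=a_{(2b)}-a_{(2b-1)}$, $b=1,\ldots,m$.

#### Estimation and inference

**Pilot estimate.** Fix a step size $\gamma$, and let $k=\lceil(1+16\gamma^{-4})s\rceil$. Let $\mathcal T_k$ keep the $k$ groups of largest norm, or all groups if $k\ge J$. Start at $\vartheta=0$. For $\nu=N,N-1,\ldots,1$, where $N=\lceil\delta^{-1/4}\rceil$, take $2\lfloor n/(12\nu^2)\rfloor$ fresh observations from part two and update

$$\vartheta\leftarrow\mathcal T_k\big[\vartheta+\gamma P\langle Dy\,DW\rangle+\gamma^2(\langle y\tau\rangle-\|\vartheta\|)u\big].\tag{4}$$

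This adapts the Isotron[16] and its sparse, orthogonalized version[13].

**Factor effects.** Pair the observations of part three using the final $\vartheta$, so that $m=n_0/2$. Let $v_l$ be column $l$ of $P$. For $l=1,\ldots,d$, let $w^{(l)}\in\mathbb R^m$ minimize

$$|w|_4+\frac1\lambda\max_{m'\le m}\Big\|\frac1m\sum_{b\le m'}(w_bDW_b-v_l)\Big\|_\infty.\tag{5}$$

With $\psi_x(t)=\int_0^t1(z>x)\,dz$, let $w^{(0)}\in\mathbb R^{2m}$ minimize

$$|w|_4+\frac1\lambda\Big\{|\langle w\rangle|+\|\langle wW\rangle-u\|_\infty+\sup_x|\langle w\psi_x(\tau)-1(\tau>x)\rangle|\Big\}.\tag{6}$$

These programs combine average derivative estimation[17] with balancing weights[18,19]. They are convex, and the supremum in (6) reduces to $O(n)$ linear forms. Solving them to additive accuracy one suffices, so they take polynomial time. Set

$$\chi_l=\langle w^{(l)}Dy\rangle,\qquad\chi_0=\langle w^{(0)}y\rangle,\qquad\hat\theta=\chi_0u+(\chi_1,\ldots,\chi_d)^\top.\tag{7}$$

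**Idiosyncratic effects.** Separately on parts two and three, let $\hat\pi_j$ be the least squares coefficient of $y$ on $W_j$, and compute $\hat\Gamma_j=\langle X_j(y-W_j^\top\hat\pi_j)\rangle$. In the spirit of quadratic tests[10,11], let $T_j$ be the inner product of the two versions of $\hat\Gamma_j$. For a sequence $h_n\to\infty$, which may grow arbitrarily slowly, select

$$\hat{\mathcal M}=\{j:\|\hat\theta_j\|>h_nr\ \text{ or }\ T_j>h_n^2q_j^2\}.\tag{8}$$

#### Large sample property

We impose the following conditions.

**(C1)** $F$ and $e$ are independent and centered, with sub-Gaussian norms at most $L$. The dimensions $K_j\le L$ are known, $\operatorname{cov}(F_j)=I$, and the eigenvalues of $\Lambda_j^\top\Lambda_j/p_j$ lie in $[1/L,L]$.

**(C2)** $\|y\|_{\psi_2}\le L$, $\|\theta^\star\|\le L$ and $\|\beta\|\le\omega\le L$. Moreover, $L^{-1}e^{-Lx^2}\le\mu'(x)\le L$ and $|\mu''(x)|\le L/(1+x^2)$.

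**(C3)** $F$ has a score $\mathsf s(F)$ with $\|\mathsf s(F)\|_{L_4}\le L$. That is, $E\{\mathsf s(F)\psi(F)\}=E\nabla\psi(F)$ for all compactly supported $C^1$ functions $\psi$.

**(C4)** $\operatorname{var}\Phi(e)\le L\,E\|\nabla\Phi(e)\|^2$ for bounded $C^1$ functions $\Phi$. If $\beta_j\ne0$, then $e_j$ is independent of $(e_{j'})_{j'\ne j}$ and $\operatorname{cov}(e_j)\succeq I/L$.

**(C5)** $J\ge2$, $\log J\le n^{1/4}$, $p\to\infty$, $1\le s\le J$ and $s\lambda^2\to0$.

Condition (C1) makes the factors pervasive. Condition (C2) covers linear, logistic and probit regression. It also covers canonical links with a bounded predictor, after changing $\mu$ outside the range of that predictor.

Condition (C3) requires a smooth density but no symmetry. It holds for any sub-Gaussian vector perturbed by independent Gaussian noise of fixed variance. It also allows well-conditioned linear transformations of independent bounded variables with suitably smooth densities.

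The Poincaré inequality in (C4) holds for Gaussian vectors with bounded covariance spectrum, and for bounded linear transformations of independent standardized log-concave variables. Covariances within groups are unknown and need not be sparse. Nothing bounds the $p_j$ from above or restricts the number of nonzero entries of $\beta$.

Throughout, $\gamma$ is a sufficiently small constant and $A$ a sufficiently large one, both depending on $L$.

**Theorem 1 (model selection consistency).** *Assume (C1)–(C5). If every $j\in\mathcal M$ satisfies*

$$\|\theta_j^\star\|\ge Ah_nr\qquad\text{or}\qquad\|\beta_j\|\ge A\big(h_nq_j+\|\Lambda_j^\top\beta_j\|/\sqrt{p_j}\big),\tag{9}$$

*then $\Pr(\hat{\mathcal M}=\mathcal M)\to1$.*

**Corollary 1 (ordinary GLM).** *Assume (C1)–(C4), $\eta=\sum_jX_j^\top\beta_j$, $J\ge2$, $\log J\le n^{1/4}$, $p_j\le Lp$ and $p^3\ge n^2\log J$. Put $q=(p\log J)^{1/4}/\sqrt n$ and use $s=\min(J,\lceil q^{-2}\rceil)$. If $\operatorname{sd}(X_j^\top\beta_j)\ge Ah_nq$ for all $j\in\mathcal M$, then $\Pr(\hat{\mathcal M}=\mathcal M)\to1$.*

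**Theorem 2 (parameter estimation consistency).** *Assume (C1)–(C5).*

*(i) There is a scalar $c_n=E\mu'(\eta)+o_P(1)$ such that*

$$\max_j\|\hat\theta_j-c_nH_j^{-\top}\theta_j^\star\|+\max_j\big|\|\hat\theta_j\|-c_n\|\theta_j^\star\|\big|=O_P(r).$$

*(ii) Let $\|\theta^\star\|\ge1/L$, $\bar\theta=H^{-\top}\theta^\star/\|H^{-\top}\theta^\star\|$ and $\check\theta=\hat\theta/\chi_0$. If $s\lambda^2+\rho=O(n^{-1/2})$, then $\|(\check\theta-\bar\theta)_{\mathcal M}\|=O_P(\sqrt{J_0/n})$.*

*(iii) Suppose further that $s\lambda^2+\rho=o(n^{-1/2})$ and $E\{1/\operatorname{var}(y\mid F,e)\}\le L$. Let $a$ be a unit vector with $\|a\|_1\le L$ and $\Pr(|a^\top\bar\theta|\le1-1/L)\to1$. With $w=\sum_{l\ge1}a_lw^{(l)}$,*

$$\sqrt m\,\chi_0\,a^\top(\check\theta-\bar\theta)\big/|w\,Dy|_2\xrightarrow{D}\mathcal N(0,1).$$

The last term in (9) excludes coefficients aligned with the loadings, whose effect can be unidentifiable. In the ordinary GLM it is at most $Lq_j$. If $J_0$ groups share a signal of constant size equally, Corollary 1 needs $n\gg J_0\sqrt{p\log J}$, compared with $J_0(p+\log J)$ for group LASSO[3].

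In Yang's regime, $\omega=0$, $p\asymp n$ and $s=J_0=o(\sqrt n)$. Then $r=\lambda+o(\sqrt{J_0/n})$, and $r\asymp\lambda$ when $J_0\le\sqrt{n/\log J}$. Theorem 1 does not need (C4) there; see the remark after Lemma 2. The limit in Theorem 2(iii) has no bias term and needs no minimum signal. For $\omega=0$, its requirement on the group sizes is $\sqrt n/p\to0$, as in the fixed-dimensional linear theory of Bai and Ng[20].

## Results

### Example 1: Linear regression

Both thresholds are already necessary in Gaussian linear models.

**Theorem 3 (optimality).** *Let $L$ be large enough, $J\ge2$, $\log J\le n^{1/4}$ and $p_j=p\ge2$. There is $c>0$ with the following property. In each class below, every selector errs with probability at least $c$ at some Gaussian linear model that satisfies (C1)–(C4) and has $J_0\le2$.*

*(a) Models with $\|\beta\|\le\omega$ and $\|\theta_j^\star\|\ge c(\lambda+\rho)$ for all $j\in\mathcal M$.*

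*(b) Ordinary models with $\theta^\star=0$ and $\operatorname{sd}(X_j^\top\beta_j)=\|\beta_j\|\ge c\min(1,q)$ for all $j\in\mathcal M$.*

Hence $r$ is minimax optimal for $s\le\sqrt{n/\log J}$, and $q_j$ is minimax optimal for $p\ge n^{2/3}$. Corollary 1 is optimal throughout its range.

### Example 2: Logistic regression

FAGES does not target groups with $\theta_j^\star=0$. It can also select irrelevant groups, even if the response depends on a single variable.

**Proposition 1.** *There is an ordinary logistic model satisfying (C1)–(C5), with $J=2$, $p_j=n$ and $\mathcal M=\{1\}$, that has the following property. For any penalty whose Lipschitz constant tends to zero, with probability tending to one, every local minimizer of the FAGES criterion selects group 2.*

This includes group LASSO, SCAD, MCP and the group exponential LASSO with a vanishing tuning parameter.

## Discussion

We have extended the selection theory of FAGES from the working model to model (2). Dense idiosyncratic effects add only $\omega/\sqrt p$ to the threshold for factor effects, which is negligible when $p\asymp n$. The groups that carry them can be found far below the level at which their coefficients can be estimated.

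The results have limitations. Our conditions do not contain those of Yang[4] in every respect. We assume independent observations, joint sub-Gaussian tails, $\log J\le n^{1/4}$ and the smoothness condition (C3). Effects are estimated up to a common scale, and normality needs $s\log J=o(\sqrt n)$. The thresholds are optimal in order only. The step size depends on $L$, sample splitting costs efficiency, and we report no numerical study.

The independence in (C4) is restrictive for overlapping gene sets, but it cannot simply be deleted. Take independent standard normal factors, Gaussian $e$ with $\operatorname{cov}(e_j)=I$, $\Lambda_j=\mathbf 1$ and $\bar e_j=\mathbf 1^\top e_j/\sqrt p$. Let the only cross-group correlation be $\operatorname{corr}(\bar e_1,v^\top e_2)=1/2$, for a unit vector $v\perp\mathbf 1$. In the model $y=\bar e_1-F_1/\sqrt p+\mathcal N(0,1)$, group 2 is irrelevant. The linear regression of $y$ on $X$ is another model of the form (2) with the same observed law, and it has $\|\beta_2\|\ge1/2$.

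## Supplementary material: proofs

We use Bernstein's inequality and net arguments in their standard forms[21].

### S1. Reduction to one index

**Lemma 1.** *With probability tending to one, $\|B_j\|\le Cp_j^{-1/2}$ for all $j$. Moreover, $\max_j\|H_jH_j^\top-I\|=O_P(\lambda+1/p)$.*

*Proof.* Use bold letters for the data matrices of part one, and let $\ell=\log J+x$ for fixed $x\ge1$. With probability at least $1-Ce^{-x}$, for all $j$,

$$\|\mathbf F_j^\top\mathbf F_j/n_0-I\|\le C\sqrt{\ell/n},\qquad\|\mathbf e_j\|^2\le C(n+p_j),\qquad\|\mathbf F_j^\top\mathbf e_j\|^2\le Cn(p_j+\ell).$$

These are net bounds, the last one conditional on $\mathbf F_j$. By Weyl's inequality, the $K_j$-th singular value of $\mathbf X_j/\sqrt{n_0}$ is at least $c\sqrt{p_j}-C\sqrt{1+p_j/n}\ge c'\sqrt{p_j}$. This bounds $B_j$.

Now $\mathbf X_jB_j=\mathbf F_jH_j^\top+\mathbf e_jB_j$ has Gram matrix $n_0I$, so $\|H_j\|\le C$. Expand this Gram matrix and divide by $n_0$. The first term is $H_jH_j^\top+O(\sqrt{\ell/n})$. The cross terms are $O(\sqrt{\ell/n})$, and the last term is $O(1/p+1/n)$. ∎

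From now on we condition on part one. We work on the event that $\|B_j\|\le Cp_j^{-1/2}$ for all $j$ and the singular values of $H$ lie in $[1/2,2]$. Then $\|W\|_{\psi_2}\le C$. The vector $S=H^{-\top}\mathsf s(F)$ satisfies $\|S\|_{L_4}\le C$ and

$$E\{S\psi(W)\mid e\}=E\{\nabla\psi(W)\mid e\}.\tag{S1}$$

By truncation, this holds whenever $\psi$ is $C^1$ and $\psi,\nabla\psi$ grow polynomially. Apply it to $f(u^\top W)$ and $f(u^\top W)W_l$ for compactly supported $f$. For a unit vector $u$, $\tau=u^\top W$ and $v\perp u$, we obtain

$$E(v^\top S\mid\tau)=0,\qquad E\{(v^\top S)W\mid\tau\}=v.\tag{S2}$$

**Lemma 2.** *There is $b_0\in[c,C]$ such that, with $\theta=b_0H^{-\top}\theta^\star$ and $t=\theta^\top W$,*

$$y=g(t)+R+\epsilon,\qquad E(\epsilon\mid W)=0,\qquad\|R\|_{L_2}\le C\rho.$$

*Here $R$ is a function of $W$, and $R,\epsilon$ have bounded sub-Gaussian norms. The function $g$ satisfies $0\le g'\le C$, $|g''|\le C$ and $\int|g''|\le C$. Also $\kappa:=Eg'(t)\ge c$, $b_0\kappa=E\mu'(\eta)+o(1)$, and for every unit vector $u$,*

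$$|E\{g(t)u^\top W\}-u^\top\theta|\le C\|(I-uu^\top)\theta\|.\tag{S3}$$

*Proof.* For compactly supported $\psi\in C^1$, let $\Phi(e)=E\{\psi(W)\mid e\}$. By (S1), $\nabla\Phi=B\,E\{S\psi(W)\mid e\}$. The Cauchy–Schwarz inequality and (C4) give $\operatorname{var}\Phi\le Cp^{-1}E\psi(W)^2$. Such $\psi$ are dense in $L_2$, so duality yields

$$\|E\{f(e)\mid W\}-Ef(e)\|_{L_2}\le Cp^{-1/2}\operatorname{sd}f(e)\tag{S4}$$

for every square-integrable $f$.

Put $\theta^\dagger=H^{-\top}\theta^\star$, $t_0=W^\top\theta^\dagger$ and $\zeta=e^\top(\beta-B\theta^\dagger)$. Then $\eta=t_0+\zeta$ and $\|\zeta\|_{\psi_2}\le C(\omega+p^{-1/2})$. Define $g_0(x)=E\mu(x+\zeta)$, $R=E(y\mid W)-g_0(t_0)$ and $\epsilon=y-E(y\mid W)$. Integrating from $0$ to $t_0$ gives

$$|R|\le|E\{\mu(\zeta)\mid W\}-g_0(0)|+\int_{\mathbb R}|E\{\mu'(x+\zeta)\mid W\}-g_0'(x)|\,dx.$$

By (C2), $|\mu'(x+\zeta)-\mu'(x)|\le2L|\zeta|(1+\zeta^2)/(1+x^2)$. Minkowski's inequality and (S4) now give $\|R\|_{L_2}\le Cp^{-1/2}(\omega+p^{-1/2})=C\rho$.

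Since $\mu'$ is Lipschitz and $F,e$ are independent, $Eg_0'(t_0)=E\mu'(\eta)+O(p^{-1/2})$. This is at least $c$ by (C2). By (S1), $E[S\{g_0(t_0)-Eg_0(t_0)\}]=Eg_0'(t_0)\,\theta^\dagger$. Together with the Lipschitz bound on $g_0$, this gives $\operatorname{sd}g_0(t_0)\asymp\|\theta^\dagger\|$. As $0\le g_0'\le L$,

$$\operatorname{var}\{g_0(t_0)\}/L\le\operatorname{cov}\{g_0(t_0),t_0\}\le L\operatorname{var}t_0.$$

Thus $b_0=\operatorname{cov}\{g_0(t_0),t_0\}/\|\theta^\dagger\|^2$ lies in $[c,C]$. If $\theta^\star=0$, take $b_0=1$.

Let $g(x)=g_0(x/b_0)$, which inherits its derivative bounds from $\mu$. The vector $E\{g(t)W\}-\theta$ is orthogonal to $\theta$ and has norm at most $C\|\theta\|$. This gives (S3). ∎

*Remark.* The Poincaré inequality is used only in (S4). Without it, the Lipschitz property of $\mu$ still gives $\|R\|_{L_2}\le C(\omega+p^{-1/2})$. This is $O(\lambda)$ when $\omega=0$ and $p\asymp n$.

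### S2. The pilot estimate

**Lemma 3.** *The output of (4) satisfies $\|\vartheta-\theta\|=O_P(\delta+\rho)$.*

*Proof.* Consider one update with $2m$ observations, conditional on the earlier batches. Note that $n\delta^2/m\le CN^2\delta^2\to0$. Put

$$x=\|P\theta\|,\qquad x'=u^\top\theta-\|\vartheta\|,\qquad v=P\theta/x,$$

with $v=0$ if $x=0$. Then $\|\theta-\vartheta\|^2=x^2+x'^2$. Let $\mathcal S$ be the set of vectors of norm at most one supported on at most $3k$ groups. Writing $Dg$ for the differences of $g(t)$, define

$$\xi=|D\tau|_2+|DR|_2+|\langle y\tau\rangle-E\{g(t)\tau\}|+|\langle Dg\,v^\top DS\rangle-2\kappa x|+\sup_{a\in\mathcal S}|\langle D\epsilon\,a^\top DW\rangle|.$$

*Step 1: $E\xi\le C(\delta\sqrt{n/m}+\rho)$.* Sorting gives $|D\tau|_2\le2\max_i|\tau_i|/\sqrt m$, whose mean is $O(\sqrt{\log n/m})$. The next two terms have means $O(\rho+m^{-1/2})$.

Given all the $\tau_i$, the pairs are fixed and independent. By (S2), the conditional mean of $\langle Dg\,v^\top DS\rangle$ is twice the average of the independent variables $E\{g(t_i)v^\top S_i\mid\tau_i\}$. These have mean $\kappa x$ by (S1). The fourth moments bound the total variance by $C/m$.

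For the last term, fix $a$. Put $\zeta_b=D\epsilon_b\,a^\top DW_b$ and $U_i=\epsilon_i^2+(a^\top W_i)^2$. For the pair $b=\{i,i'\}$, the variable $\zeta_b$ is conditionally centered and $|\zeta_b|\le U_i+U_{i'}$. Symmetrization and the inequality $\cosh(z+z')\le\cosh(2z)\cosh(2z')$ give

$$E(e^{h\zeta_b}\mid\tau)\le E\{\cosh(2h\zeta_b)\mid\tau\}\le\prod_{i\in b}E\{\cosh(4hU_i)\mid\tau_i\}.$$

Hence $E\exp(h\sum_b\zeta_b)\le\{E\cosh(4hU_1)\}^{2m}\le e^{Cmh^2}$ for $|h|\le c$. The union of $1/2$-nets over all supports has logarithmic size $O(n\delta^2)$. Taking $h=\delta\sqrt{n/m}$ completes this step.

*Step 2: contraction.* With probability at least $1-C/m$,

$$\sup_{a\in\mathcal S}|a^\top W|_2\le C,\qquad|v^\top S|_2\le C,$$

by a net bound and Chebyshev's inequality. For large $n$, the constants in this step do not depend on $\gamma$.

We have $Dt=(u^\top\theta)D\tau+x\,v^\top DW$ and $2\kappa x-\xi\le|Dg|_2|v^\top DS|_2$. On the above event, therefore,

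$$cx-C\xi\le|Dg|_2\le C(x+\xi).$$

Let $V=\langle Dy\,DW\rangle$. Since $g$ is increasing and Lipschitz, $Dg_bDt_b\ge c(Dg_b)^2$. Thus

$$\theta^\top PV=\langle Dg\,Dt\rangle-(u^\top\theta)\langle Dg\,D\tau\rangle+x\langle(DR+D\epsilon)v^\top DW\rangle\ge cx^2-C\xi^2.$$

Let $z$ be the argument of $\mathcal T_k$ in (4). Let $T$ be the retained groups, $T_0$ the group support of $\theta$, and $I$ the union of $T$, $T_0$ and the group support of $u$. Then $\|(PV)_I\|\le\|V_I\|\le C(x+\xi)$. By (S3), $\langle y\tau\rangle-\|\vartheta\|=x'+O(x+\xi)$. Splitting $(z-\theta)_I$ into its components orthogonal and parallel to $u$ gives

$$\begin{aligned}\|(z-\theta)_I\|^2&\le x^2-2\gamma(cx^2-C\xi^2)+C\gamma^2(x^2+\xi^2)+\{(1-\gamma^2)|x'|+C\gamma^2(x+\xi)\}^2\\&\le(1-\gamma^2)(x^2+x'^2)+C\xi^2\end{aligned}$$

for small $\gamma$. The last step uses convexity of the square.

As in Jain et al.[22], retaining extra groups makes thresholding nearly nonexpansive. Indeed, $\mathcal T_kz-\theta=(z-\theta)_{T\cup T_0}-z_{T_0\setminus T}$, and

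$$\|z_{T_0\setminus T}\|\le\sqrt{s/(k-s)}\,\|z_{T\setminus T_0}\|\le(\gamma^2/4)\|(z-\theta)_I\|.$$

Consequently $\|\mathcal T_kz-\theta\|\le(1-\gamma^2/4)\|\vartheta-\theta\|+C\xi$.

*Step 3: iteration.* The failure probabilities sum to $O(N^3/n)\to0$. Outside these events, the final error is at most

$$C(1-\gamma^2/4)^N+C\sum_{\nu=1}^N(1-\gamma^2/4)^{\nu-1}\xi_\nu.$$

The first term is $O(\delta)$, and $E\xi_\nu\le C(\nu\delta+\rho)$. ∎

### S3. The balancing weights

We now also condition on part two. For independent vectors $\zeta_b\in\mathbb R^M$, symmetrization, Lévy's inequality and Hoeffding's bound give

$$E\max_{m'}\Big\|\sum_{b\le m'}(\zeta_b-E\zeta_b)\Big\|_\infty\le C\sqrt{\log(2M)}\;E\max_l\Big(\sum_b\zeta_{bl}^2\Big)^{1/2}.\tag{S5}$$

If the entries are nonnegative, Lemma 9 of Chernozhukov et al.[23] states that

$$E\max_l\sum_b\zeta_{bl}\le C\max_l\sum_bE\zeta_{bl}+C\log(2M)\,E\max_{b,l}\zeta_{bl}.\tag{S6}$$

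**Lemma 4.** *The largest of the minimum values in (5) and (6) is $O_P(1)$.*

*Proof.* It suffices to exhibit weights, which may depend on unobserved variables. Put

$$U_{il}=v_l^\top S_i,\quad\tilde U_{il}=U_{il}1(|U_{il}|\le\lambda^{-1/2}),\quad\alpha_{il}=E(U_{il}^4\mid\tau_i),\quad\alpha'_{il}=E(W_{il}^4\mid\tau_i).$$

Apply (S6) to the four arrays $\tilde U_{il}^4$, $\min(\alpha_{il},1/\lambda)$, $W_{il}^4$ and $\alpha'_{il}$. The first two are bounded by $\lambda^{-2}$, and the last two have expected maxima $O(\log^2(nd))$. By (C5), the largest column average of each array has bounded expectation.

Call a pair good for $l$ if both of its members have $\alpha_{il}\le1/\lambda$. Take $w_b=D\tilde U_{bl}/2$ on good pairs and $w_b=0$ otherwise. Then $E\max_l|w|_4^4\le C$.

By (S2), $E(DU_{bl}DW_b/2\mid\tau)=v_l$. The conditional $L_{4/3}$ norm of $U_{il}-\tilde U_{il}$ is at most $\lambda\alpha_{il}^{3/4}$. On a good pair, the inequalities of Hölder and Young therefore give

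$$|E(w_bDW_{bl'}\mid\tau)-v_{ll'}|\le C\lambda\sum_{i\in b}\{\min(\alpha_{il},1/\lambda)+\alpha'_{il'}\}.$$

The same bound holds on a bad pair, because $|v_{ll'}|\le1$. So the conditional means contribute $O_P(\lambda)$ to the normalized partial sums in (5), uniformly.

For the centered parts, apply (S5) conditionally with $M=d^2$, using $\sum_bw_b^2(DW_{bl'})^2\le m|w|_4^2|DW_{l'}|_4^2$. Their contribution is also $O_P(\lambda)$.

For (6), take $w_i=u^\top S_i$. By (S1), $Ew_i=0$ and $E(w_iW_i)=u$. Approximating the indicator by continuous functions also gives $E\{w_i\psi_x(\tau_i)\}=\Pr(\tau_i>x)$. The first two imbalances are $O_P(\lambda)$ by (S5).

The classes $\{w\psi_x(\tau)\}$ and $\{1(\tau>x)\}$ are VC-subgraph classes of bounded index, with envelopes $|w\tau|$ and $1$. For such a class, the expected uniform deviation is at most $Cm^{-1/2}$ times the $L_2$ norm of the envelope (Theorem 2.14.1 in [24]). This bounds the third imbalance. ∎

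### S4. Proof of Theorem 2

Let $\Delta=\theta-\vartheta$ and $r'=s\lambda^2+\rho+n^{-3/4}\log n$, so that $r'=O(r)$. Lemma 3 and the bound $\|\Delta\|_1\le C\sqrt s\|\Delta\|$ give

$$\|\Delta\|^2+\lambda\|\Delta\|_1=O_P(r').$$

We may assume $\|\vartheta\|\le C$. The function $\phi(x)=g'(\|\vartheta\|x)$ is bounded, has bounded total variation, and satisfies $|\phi'|\le C\|\vartheta\|$. By Taylor's formula,

$$y_i=g(\|\vartheta\|\tau_i)+\phi(\tau_i)\Delta^\top W_i+R_i'+\epsilon_i,\qquad|R_i'|\le C(\Delta^\top W_i)^2+|R_i|.\tag{S7}$$

In particular, $|R'|_2=O_P(r')$.

*Expansion of $\chi_l$.* Put $\phi_b=\phi(\tau_{(2b)})$, and let $\bar\phi$ be the average of the $\phi_b$. Within a pair, $\phi$ changes by at most $C\sqrt{D\tau_b}$. Differencing (S7) therefore gives

$$Dy_b=\phi_b\Delta^\top DW_b+R_b''+D\epsilon_b,\qquad|R_b''|\le CD\tau_b+C\sum_{i\in b}\{(\Delta^\top W_i)^2+|R_i|\}.$$

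We have $\max_b|w_b|\le m^{1/4}|w|_4$ and $\sum_bD\tau_b=O_P(\sqrt{\log n})$. With Lemma 4, this gives $\max_l|\langle w^{(l)}R''\rangle|=O_P(r')$.

Next, sum by parts against the partial sums in (5). Since $\phi_b$ has bounded variation and $v_l^\top\Delta=(P\theta)_l$, we obtain, uniformly in $l$,

$$\chi_l=\bar\phi\,(P\theta)_l+Z_l+O_P(r'),\qquad Z_l=\langle w^{(l)}D\epsilon\rangle.\tag{S8}$$

Given the $W_i$, the weights are fixed and the $D\epsilon_b$ are independent and centered. Thus (S5) gives $\|Z\|_\infty=O_P(\lambda)$.

*Expansion of $\chi_0$.* We have

$$g(\|\vartheta\|\tau)=g(0)+\|\vartheta\|\Big\{\phi(-\infty)\tau+\int\phi'(x)\psi_x(\tau)\,dx\Big\}.$$

Also $\psi_x(\tau)\to\tau$ as $x\to-\infty$, and $\langle\phi(\tau)\rangle=\bar\phi+O(1/m)$. Lemma 4 therefore gives $\langle w^{(0)}g(\|\vartheta\|\tau)\rangle=\bar\phi\|\vartheta\|+O_P(\lambda)$. Using $|\phi(\tau)-\phi(0)|\le C\|\vartheta\||\tau|$, it also gives

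$$\langle w^{(0)}\phi(\tau)\Delta^\top W\rangle=\bar\phi\,u^\top\Delta+O_P(\|\vartheta\|\|\Delta\|+\lambda\|\Delta\|_1).$$

The remaining terms of (S7) contribute $O_P(r)$. Hence

$$\chi_0=\bar\phi\,u^\top\theta+\varepsilon_n\|\vartheta\|+O_P(r),\qquad\varepsilon_n=O_P(\delta+\rho).\tag{S9}$$

*Part (i).* By (S8) and (S9), in the maximum norm,

$$\hat\theta=\bar\phi\theta+\varepsilon_n\vartheta+O_P(r)=(\bar\phi+\varepsilon_n)\theta+O_P(r).$$

The law of large numbers and Lemma 3 give $\bar\phi=\kappa+o_P(1)$. Take $c_n=b_0(\bar\phi+\varepsilon_n)$. The statement about group norms then follows from Lemma 1.

*Part (ii).* Now $\|u-\bar\theta\|=O_P(\delta+\rho)$ and $\chi_0=\bar\phi\|\theta\|+O_P(\delta+\rho)$, which is bounded away from zero in probability. Moreover, $P\bar\theta=\bar\theta-u+O(\|u-\bar\theta\|^2)$. By (S8),

$$\chi_0(\check\theta-\bar\theta)=Z+O_P(r')\tag{S10}$$

in the maximum norm. Given the $W_i$, the variances of the $Z_l$ are uniformly $O_P(1/m)$. Summing over the coordinates of $\mathcal M$ proves the rate.

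*Part (iii).* Let $\sigma_b^2=E\{(D\epsilon_b)^2\mid W_1,\ldots,W_{2m}\}$. Lemma 4 gives $|w|_4=O_P(1)$ and $\langle w\,a^\top DW\rangle=a^\top Pa+o_P(1)$. Hence $1/|w|_2=O_P(1)$.

Jensen's inequality gives $\langle\sigma^{-2}\rangle=O_P(1)$. By Hölder's inequality, $\langle w^2\rangle^3\le\langle w^2\sigma^2\rangle\langle w^4\rangle\langle\sigma^{-2}\rangle$. Therefore $1/\langle w^2\sigma^2\rangle=O_P(1)$.

The conditional fourth moments of the $D\epsilon_b$ are uniformly $O_P(\log^2n)$. Lyapunov's theorem, applied conditionally, gives $\sqrt m\,a^\top Z/|w\sigma|_2\xrightarrow{D}\mathcal N(0,1)$. Chebyshev's inequality gives $|wD\epsilon|_2^2-|w\sigma|_2^2=o_P(1)$.

Finally, $|Dy-D\epsilon|_2=o_P(1)$ and $|Dy-D\epsilon|_6=O_P(1)$. By interpolation, $|w(Dy-D\epsilon)|_2\le|w|_4|Dy-D\epsilon|_4=o_P(1)$. The claim follows from (S10), since $r'=o(n^{-1/2})$. ∎

### S5. Proofs of Theorem 1 and Corollary 1

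Let $Q_j=I-\Lambda_jH_j^{-1}B_j^\top$, $G_j=E(e_jy)$ and $z_j=\|Q_jG_j\|$. Note that $\|Q_j\|\le C$.

**Lemma 5.** *We have $\max_j|\sqrt{\max(T_j,0)}-z_j|/q_j=O_P(1)$. If $\beta_j=0$, then $z_j=0$. In general, $z_j\ge c\|\beta_j\|-C\|\Lambda_j^\top\beta_j\|/\sqrt{p_j}$.*

*Proof.* We have $X_j=\Lambda_jH_j^{-1}W_j+Q_je_j$. The least squares residuals are orthogonal to $W_j$, so the first term cancels exactly from $\hat\Gamma_j$. Let $N_j$ be the centered version of the $p_j\times(K_j+1)$ matrix $\langle e_j(y,W_j^\top)\rangle$. On each of the two parts,

$$\hat\Gamma_j=Q_jG_j-Q_j\operatorname{cov}(e_j)B_j\hat\pi_j+Q_jN_j(1,-\hat\pi_j^\top)^\top.\tag{S11}$$

With probability tending to one, $\langle W_jW_j^\top\rangle\succeq I/8$ for all $j$. Hence $\max_j\|\hat\pi_j\|=O_P(1)$. Also $\|\operatorname{cov}(e_j)B_j\|\le Cp_j^{-1/2}$.

Two bounds on $N_j$ hold uniformly in $j$.

- For unit vectors $a_j$ independent of the part in question, Bernstein's inequality gives $\|a_j^\top N_j\|=O_P(\lambda)$.
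- We have $\|N_j\|=O_P(\sqrt{p_j/n}+\lambda)$. For $p_j\le n$, this follows from Bernstein's inequality and a net. For $p_j>n$, use $\|\mathbf e_j\|\le C\sqrt{p_j}$ and the fact that the data columns of $y$ and $W_j$ have norms $O(\sqrt n)$.

Multiply the two versions of (S11). In the product of the two noise terms, condition on one part and apply the first bound to the other. That product is then $O_P\{\lambda(\sqrt{p_j/n}+\lambda)\}=O_P(q_j^2)$. The other terms, apart from $z_j^2$, are

$$O_P\{z_j(\lambda+p_j^{-1/2})+\lambda p_j^{-1/2}+p_j^{-1}\}.$$

So $|T_j-z_j^2|=O_P(z_jq_j+q_j^2)$ uniformly, which proves the first claim.

If $\beta_j=0$, then $e_j$ is independent of $\eta$ by (C4), and $G_j=0$. Otherwise, put $\zeta=e_j^\top\beta_j$ and $\eta_-=\eta-\zeta$, which is independent of $e_j$. Then $G_j=E[e_j\{\mu(\eta_-+\zeta)-\mu(\eta_-)\}]$, so $\|G_j\|\le C\|\beta_j\|$. For a large constant $C_0$, conditions (C2) and (C4) give

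$$\beta_j^\top G_j=E\Big\{\zeta^2\int_0^1\mu'(\eta_-+x\zeta)\,dx\Big\}\ge c\,E\{\zeta^21(|\eta_-|+|\zeta|\le C_0)\}\ge c'\|\beta_j\|^2.$$

The last step uses $E\zeta^4\le C\|\beta_j\|^4$ and the Cauchy–Schwarz inequality. Finally,

$$\|\beta_j\|z_j\ge\beta_j^\top Q_jG_j\ge c\|\beta_j\|^2-C\|\Lambda_j^\top\beta_j\|\,p_j^{-1/2}\|\beta_j\|.\qquad∎$$

*Proof of Theorem 1.* Uniformly over $j\notin\mathcal M$, Theorem 2(i) and Lemma 5 give $\|\hat\theta_j\|=O_P(r)$ and $\max(T_j,0)=O_P(q_j^2)$. As $h_n\to\infty$, with probability tending to one no such group is selected.

We have $E\mu'(\eta)\ge c$. Under the first alternative of (9), it follows that $\|\hat\theta_j\|\ge\{cAh_n-O_P(1)\}r$. Under the second, $\sqrt{\max(T_j,0)}\ge\{cAh_n-O_P(1)\}q_j$ for large $A$. Both bounds are uniform in $j$, so all of $\mathcal M$ is selected. ∎

*Proof of Corollary 1.* We have $\operatorname{var}(X_j^\top\beta_j)\le\|\theta_j^\star\|^2+C\|\beta_j\|^2$. Summing over $j$ gives $J_0\le C/(h_nq)^2$, so $J_0\le s$ eventually.

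Next, $s\lambda^2\le\lambda^2+\sqrt{\log J/p}\to0$. The assumption $p^3\ge n^2\log J$ gives $\sqrt{\log J/p}\le q$. Hence (C5) holds and $r+q_j\le Cq$. Also $\|\Lambda_j^\top\beta_j\|/\sqrt{p_j}\le Lq_j$.

For $j\in\mathcal M$, one of $\|\theta_j^\star\|$ and $\|\beta_j\|$ is at least $cAh_nq$. After enlarging $A$, this implies (9). ∎

### S6. Proof of Theorem 3

Let $K_j=1$ and $\Lambda_j=\mathbf 1$. Unless stated otherwise, $(F,e)$ is standard normal. The first two constructions use the mixture method of detection theory[10].

Give the selector access to $x=(F,e)$. Let $\mathcal L_a$ be the likelihood ratio of the sample under $y=x^\top a+\mathcal N(0,1-\|a\|^2)$, relative to $a=0$. A Gaussian integral gives

$$E_0(\mathcal L_a\mathcal L_{a'})=(1-a^\top a')^{-n}\le e^{2n|a^\top a'|}\qquad\text{for }\|a\|^2,\|a'\|^2\le1/4.$$

If a mixture has likelihood ratio $\mathcal L$, the two errors of any test sum to at least $1/(2E_0\mathcal L^2)$ (Lemmas 2.6 and 2.7 in [25]).

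*Part (b).* Choose $j$ uniformly. In an orthonormal basis of $\mathbf 1^\perp$, give $\beta_j$ independent, symmetric coordinates $\pm\alpha/\sqrt{p-1}$. Then $X_j^\top\beta_j=e_j^\top\beta_j$. If $U$ is the average of $p-1$ independent signs,

$$E_0\mathcal L^2\le1+J^{-1}Ee^{2n\alpha^2|U|}\le1+2J^{-1}\exp\{2n^2\alpha^4/(p-1)\}.$$

This is at most $3$ for $\alpha=c\min(1,q)$.

For part (a), it suffices to treat the three terms of $\lambda+\rho$ separately.

*The term $\lambda$.* Choose $j$ uniformly, and put $\theta_j^\star=\alpha=c\lambda$ and $\beta=0$. Then $E_0\mathcal L^2\le1+e^{2n\alpha^2}/J\le2$.

For the other two terms, we construct models with $\mathcal M=\{1,2\}$ in which $(y,X)$ has the same law as under $y=F_1+\mathcal N(0,1)$.

*The term $\omega/\sqrt p$.* Let $\alpha=c\omega/\sqrt p$ and $\bar e_j=\mathbf 1^\top e_j/\sqrt p$. The variable $F_2-\sqrt p\,\bar e_2$ is independent of $(X,F_1)$. Hence

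$$y=F_1+\alpha(F_2-\sqrt p\,\bar e_2)+\mathcal N\big(0,1-\alpha^2(1+p)\big)$$

has the required law, with $\theta_2^\star=\alpha$ and $\|\beta\|=c\omega$.

*The term $1/p$.* Let $\alpha=1/(2p)$ and $\beta=0$. Introduce only the correlations $\operatorname{corr}(F_1,F_2)=-\alpha$ and $\operatorname{corr}(\bar e_1,\bar e_2)=1/2$. They cancel in $\operatorname{cov}(X)$. Take $(\theta_1^\star,\theta_2^\star)=(1,\alpha)/(1-\alpha^2)$ and noise variance $2-1/(1-\alpha^2)$. Then $\operatorname{cov}(X,y)$ and $\operatorname{var}y$ are unchanged as well. ∎

### S7. Proof of Proposition 1

Let $\Lambda_j=\mathbf 1$, and let $F_1$, $Z$ and the entries of $e$ be independent standard normal variables. Let $y$ be Bernoulli with mean $\mu(X_{1,1})$, where $\mu$ is the logistic function and $X_{1,1}$ is the first variable of group 1. Then $E(y\mid F_1)=g_1(F_1)$, where $g_1(x)=E\mu(x+Z)$.

Let $(a_0,a_1)$ be the population logistic fit of $y$ on $F_1$, and put $\varphi(x)=g_1(x)-\mu(a_0+a_1x)$. Then $E\varphi(F_1)=0$. The function $g_1$ is the distribution function of a logistic variable plus a normal one. The characteristic function of this sum decays faster than that of any logistic law, so $\varphi\not\equiv0$. Define

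$$F_2=\{\varphi(F_1)+Z\}\big/\sqrt{1+E\varphi(F_1)^2}.$$

Since $\varphi$ and $\varphi'$ are bounded, (C1)–(C5) hold.

The FAGES criterion, divided by $n$, is the average logistic loss on $(1,\hat F_1,\hat F_2)$ plus the penalty. Here $\hat F_j$ is the normalized first principal component of group $j$. The proof of Lemma 1, applied to the whole sample, shows that $|\hat F_j-F_j|_2\to0$ in probability after a choice of sign. So the average loss and its gradient converge locally uniformly to their population versions.

At any local minimizer, the gradient of the loss is $o(1)$, by the assumption on the penalty. Suppose that such a minimizer omits group 2. Convexity of the loss and strict convexity of its limit force the other two coordinates to converge to $(a_0,a_1)$. The partial derivative for group 2 then converges to

$$-E\{F_2\varphi(F_1)\}=-\frac{E\varphi(F_1)^2}{\sqrt{1+E\varphi(F_1)^2}}\ne0,$$

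which is a contradiction. ∎
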